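# Identifiability and rates of convergence when only one island is sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

Island models are usually analyzed under the assumption that every island is sampled. We ask how much of such a model is determined by the coalescent time of two genes drawn from a single island. For generic models with reversible migration, and for any number of islands, we show that its distribution determines everything: the number of islands, every coalescence rate, and every migration rate, including those between unsampled islands. For generic models with arbitrary migration, it determines the rates up to finitely many possibilities. The proof classifies the straight lines in the set of distributions generated by the model. As a consequence, reversible models can be estimated at the parametric rate from Poisson-distributed counts of pairwise differences. A lower bound shows the cost: with $d$ islands, the number of loci required can be exponential in $d^2$.

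## 1 Introduction

The two copies of a genome carried by one individual are informative about the distribution of the pairwise coalescent time. This distribution is routinely estimated and interpreted as a history of population size (Li and Durbin, 2011). It is also shaped by migration, often involving "ghost" populations that were never sampled (Beerli, 2004; Slatkin, 2005).

What is known about recovering structure from it is either negative or confined to very small models. Mazet et al. (2016) emphasized that the pairwise distribution of a structured population is also that of a panmictic population of varying size. Grusea et al. (2019) addressed this ambiguity with a third gene, and Cousins, Scally, and Durbin (2025) with linkage. Mazet, Rodríguez, and Chikhi (2015) and Arredondo et al. (2021) estimated structure from one individual when all islands are exchangeable, so that a pair of lineages has only two transient states. For a different class of structured histories, Kim et al. (2020) proved sample size lower bounds that are exponential in the number of subpopulations.

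Our starting point is Legried and Terhorst (2022), who studied the two-island model through phase-type distributions. They sampled pairs within and between both islands, and inverted the three mean coalescent times to estimate three parameters. Their formulation suggests a more ambitious count. With $d$ islands, the coalescent time has $N=d(d+1)/2$ phases. A phase-type distribution of this order has $2N-1=d^2+d-1$ degrees of freedom, while the model has only $d^2$ rates. Could one island be enough to recover them all?

The count does not settle this, because phase-type representations are highly non-unique (O'Cinneide, 1989). We prove that the answer is yes for generic reversible models (Theorem 7), and yes up to a finite ambiguity without reversibility (Theorem 8). We know of no earlier result that identifies a migration network of arbitrary size from a single pairwise distribution.

Generic identifiability is meant in the sense of Allman, Matias, and Rhodes (2009). Two ideas behind the proof come from geometry. Chiantini and Ottaviani (2012) deduce generic uniqueness of tensor decompositions from local computations at special points. Hwang and Mok (2001) control maps between varieties through the rational curves passing through a general point.

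Section 2 fixes notation, and Section 3 defines the model. Section 4 states the results on lines. Section 5 proves identifiability and a rate of convergence, and Section 6 gives the lower bound. Section 7 discusses limitations. The technical proofs are in the Appendix.

## 2 Notation

There are $d=n+1$ islands, labeled $0,\dots,n$, and only island $0$ is sampled. The indices $j,k,l$ always refer to the ghosts $1,\dots,n$. A *relabeling* is a permutation of the ghosts. We put $N=d(d+1)/2$ and write $L$ for the number of loci.

Matrices are in boldface, $\mathbf 1$ is a column of ones, and $s-\mathbf A$ means $s\mathbf I-\mathbf A$. Polynomials in $s$ are identified with their coefficient vectors. The unit vector of a parameter $c$ is $\mathbf e_c$, and $\delta$ denotes a first variation in the parameters.

A property holds *generically* if it holds outside a proper algebraic subset of the parameter space. It then holds for Lebesgue-almost every model.

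## 3 The model

We use the structured coalescent (Notohara, 1990). Backwards in time, a lineage moves from island $i$ to island $i'$ at rate $m_{ii'}\ge0$, and this motion is irreducible. Two lineages on island $i$ coalesce at rate $c_i>0$.

The unordered pair of locations is a Markov chain with $N$ transient states and sub-intensity matrix $\mathbf Q$. Let $T$ be its absorption time from state $00$. The law of $T$ is encoded by

$$u(s)=\int_0^\infty e^{-st}\,\mathbb P(T>t)\,dt=\big[(s-\mathbf Q)^{-1}\mathbf 1\big]_{00}.$$

The model is *reversible* if $\pi_im_{ii'}=\pi_{i'}m_{i'i}$ for some positive vector $\pi$. Every two-island model is reversible. Taking $\pi_0=1$ and $\pi_j=h_j^2$, we parametrize reversible models by $\omega=(c_0,h,\beta,x,c)$, where $c=(c_1,\dots,c_n)$, $x_{jk}=x_{kj}$, and

$$m_{jk}=x_{jk}\frac{h_k}{h_j},\qquad m_{j0}=\beta_j-\sum_{k\ne j}m_{jk},\qquad m_{0j}=h_j^2m_{j0}.\tag{1}$$

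Thus $\beta_j$ is the total rate of leaving ghost $j$. In algebraic arguments we allow the parameters to be complex.

Let $\mathbf Q_*$ be $\mathbf Q$ with state $00$ deleted. On the remaining states, let $\mathbf q$ be the row of transition rates from $00$, and $\mathbf c_*$ the column of coalescence rates. Put $\mathbf Z=\mathbf Q_*-\mathbf 1\mathbf q$, and define the polynomials

$$\Delta=\det(s-\mathbf Z),\qquad F=\Delta\,\mathbf q(s-\mathbf Z)^{-1}\mathbf 1,\qquad G=\Delta\,\mathbf q(s-\mathbf Z)^{-1}\mathbf c_*.$$

We study the two maps

$$\Phi=(c_0,\ \Delta,\ G-c_0F),\qquad \Psi=(\Delta,\ F,\ G).$$

**Lemma 1.** *Both maps are affine in each coalescence rate separately, and $\Psi$ does not depend on $c_0$. Moreover,*

$$\det(s-\mathbf Q)=(s+c_0)\Delta+G-c_0F,\qquad u=\frac{\Delta}{\det(s-\mathbf Q)}.\tag{2}$$

*If $\Delta$ and $G-c_0F$ are coprime, then any model with at most $d$ islands and the same law of $T$ has exactly $d$ islands and the same value of $\Phi$.*

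*Proof.* Each of $\Delta,F,G$ is, up to sign, a determinant or bordered determinant in which $c_j$ occurs in one row only and $c_0$ does not occur. In the basis formed by $\mathbf 1$ and the unit vectors of the states other than $00$, the matrix $s-\mathbf Q$ becomes

$$\begin{pmatrix}s+c_0&-\mathbf q\\ \mathbf c_*-c_0\mathbf 1&s-\mathbf Z\end{pmatrix}.$$

Its Schur complement gives (2).

Under coprimality, $u$ has $N$ poles counted with multiplicity. This rules out fewer islands and determines both monic polynomials in the fraction. Since $F$ and $G$ have lower degree than $\Delta$, division with remainder recovers $\Phi$. ∎

**Proposition 2.** *For $d=2$, the value of $\Phi$ determines the model whenever $c_0\neq3m_{01}$.*

*Proof.* With $a=m_{01}$ and $b=m_{10}$,

$$\Delta=(s+3a+b)(s+2b+c_1)+2a(a-b),$$
$$G-c_0F=2a^2c_1-2ac_0(s+a+2b+c_1).$$

From $\Phi$ we read off $c_0$, $a$, $3b+c_1$ and $(a-c_0)c_1-2c_0b$. The last two form a linear system in $(b,c_1)$ with determinant $3a-c_0$. ∎

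*Remark.* Exceptions do occur. The models $(c_0,m_{01},m_{10},c_1)=(3,1,1,5)$ and $(3,1,2,2)$ both have $\Phi=(3,\ s^2+11s+28,\ -6s-38)$, so they have the same law of $T$.

## 4 Lines

Varying one coalescence rate traces a straight line in the image of $\Phi$. We will show that these lines can be recognized from the image alone, so that two competing parametrizations must share them.

**Definition 3.** Let $\Theta$ be a holomorphic map that is affine in each coordinate belonging to a set $I$. A vector $v$ is a *line direction* at $\omega$ if $\Theta(\omega(\tau))$ is affine in $\tau$ for some holomorphic curve with $\omega(0)=\omega$ and $\omega'(0)=v$. The map is *$I$-rigid* at $\omega$ if:

- **(R1)** $d\Theta(\omega)$ is injective.
- **(R2)** Every line direction at $\omega$ is a multiple of some $\mathbf e_i$, $i\in I$.
- **(R3)** For each $i\in I$, if $d\Theta(\omega+\tau\mathbf e_i)\,w(\tau)$ is constant for small $\tau$, then $w(0)$ is a multiple of $\mathbf e_i$.

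**Lemma 4.** *(a) Suppose $\Theta_z$ depends holomorphically on $z$ and is affine in each coordinate in $I$. Then the set of $(z,\omega)$ at which it is $I$-rigid is open.*

*(b) If a rational map satisfies (R1) and (R2) on a nonempty open set, it satisfies them generically. This remains true if (R2) is required only of directions annihilating the differentials of specified components.*

Lemma 4 lets us classify lines by computing at a degenerate model, in which lineages rarely leave island $0$ and never move between ghosts. The next two propositions are obtained in this way. All three proofs are in the Appendix.

**Proposition 5.** *At a generic reversible model, $d\Phi$ is injective, and $\Delta$ and $G-c_0F$ are coprime. Every line direction of $\Phi$ along which $\Delta$ is constant is a multiple of $\mathbf e_{c_0}$.*

**Proposition 6.** *Let $d\ge3$. At a generic $(h,\beta,x,c)$, every line direction of $\Psi$ is a multiple of one of $\mathbf e_{c_1},\dots,\mathbf e_{c_n}$.*

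## 5 Upper bounds

### 5.1 Identifiability

**Theorem 7.** *Let $d\ge2$, and consider a generic reversible model with $d$ islands. Every reversible model with at most $d$ islands and the same law of $T$ is a relabeling of it.*

*Proof.* By Lemma 1 and Proposition 5, it suffices to compare $d$-island models with the same value of $\Phi$. Proposition 2 then handles $d=2$, so let $d\ge3$.

Consider the set of reversible models that share their value of $\Phi$ with a reversible model other than a relabeling. This set is semialgebraic. If it lies in no proper algebraic subset, it has interior.

Semialgebraic relations admit semialgebraic selections, which are real analytic on a dense open set (Bochnak, Coste, and Roy, 1998). Hence there are a connected open set $U$ and an analytic map $\sigma$ from $U$ to reversible models such that

$$\Phi\circ\sigma=\Phi,$$

and $\sigma(\omega)$ is never a relabeling of $\omega$. Shrink $U$ so that all rates are positive and Propositions 5 and 6 apply throughout it. Since $d\Phi$ is injective on $U$, the derivative $d\sigma$ is invertible. We may therefore assume that $\sigma$ is a diffeomorphism onto its image.

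Along the curve $\tau\mapsto\sigma^{-1}(\sigma(\omega)+\tau\mathbf e_{c_0})$, the map $\Phi$ is affine, $\Delta$ is constant, and $c_0$ has derivative one. By Proposition 5, the initial velocity is $\mathbf e_{c_0}$. Thus $d\sigma\,\mathbf e_{c_0}=\mathbf e_{c_0}$ on $U$. Differentiating $\Phi\circ\sigma=\Phi$ in $c_0$ gives $F\circ\sigma=F$, and hence

$$\Psi\circ\sigma=\Psi.$$

Next consider $\tau\mapsto\sigma^{-1}(\sigma(\omega)+\tau\mathbf e_{c_j})$. Here $c_0$ is constant and $\Psi$ is affine. By Proposition 6, the initial velocity is a multiple of some $\mathbf e_{c_k}$. The multiple is one, because the coefficient of $s^{N-2}$ in $\Delta$ is $\sum_lc_l$ plus a function of the migration rates.

The assignment $j\mapsto k$ is a permutation, and it is constant on $U$ by continuity. After composing $\sigma$ with a relabeling, we have

$$d\sigma\,\mathbf e_{c_i}=\mathbf e_{c_i},\qquad i=0,\dots,n.$$

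Consequently, if a function is invariant under $\sigma$, so are its derivatives in the coalescence rates. Apply this to $u$ and $\log\det(s-\mathbf Q)$. Write $\mathbf R=(s-\mathbf Q)^{-1}$, and note that $(\mathbf Q^2)_{ii,jj}=2m_{ij}^2$ for $i\ne j$. As $s\to\infty$,

$$\begin{aligned}
\partial_{c_j}u&=-R_{00,jj}(\mathbf R\mathbf 1)_{jj}=-2m_{0j}^2s^{-4}+O(s^{-5}),\\
\partial_{c_i}\partial_{c_j}\log\det(s-\mathbf Q)&=-R_{ii,jj}R_{jj,ii}=-4m_{ij}^2m_{ji}^2s^{-6}+O(s^{-7}),\\
\partial_{c_j}\log\det(s-\mathbf Q)&=R_{jj,jj}=s^{-1}-(2\beta_j+c_j)s^{-2}+O(s^{-3}).
\end{aligned}$$

Since rates are nonnegative, $m_{0j}$, $m_{ij}m_{ji}$ and $2\beta_j+c_j$ are invariant. So are $m_{j0}$, $h_j^2=m_{0j}/m_{j0}$ and $x_{jk}=\sqrt{m_{jk}m_{kj}}$. By (1), all migration rates are invariant, and then so is each $c_j$. Thus $\sigma$ is the identity, a contradiction. ∎

**Theorem 8.** *Consider a generic model with $d$ islands and arbitrary migration. Only finitely many models with at most $d$ islands have the same law of $T$, and each has exactly $d$ islands.*

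The proof is a rank computation, given in the Appendix.

### 5.2 Poisson hierarchical model

Following Legried and Terhorst (2022), suppose we observe $L$ independent copies of a count $D$, where $D\mid T\sim\mathrm{Poisson}(\theta T)$ and $\theta>0$ is known.

Let $p(\omega)=(\mathbb P(D=r))_{r=0}^{2N-1}$, and let $\hat p$ be its empirical version. Given a compact set $\mathcal K$ of reversible $d$-island models, let $\hat\omega$ minimize $\|p(\cdot)-\hat p\|_\infty$ over $\mathcal K$. Write $\operatorname{dist}$ for Euclidean distance minimized over relabelings.

**Corollary 9.** *If $\omega\in\mathcal K$ is a generic reversible model, there is a constant $C=C(\omega,\mathcal K,\theta)>0$ such that, for all $L$ and all $t>0$,*

$$\mathbb P\big(\operatorname{dist}(\hat\omega,\omega)>t\big)\le4N\exp(-CLt^2).$$

*Proof.* We have $\mathbb Ez^D=1-su(s)$ at $s=\theta(1-z)$. So $p$ is an invertible affine function of the first $2N$ Taylor coefficients of $u$ at $\theta$.

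The difference of two transforms $u$ is a rational function with numerator of degree less than $2N$ and denominator nonzero at $\theta$. The same holds for a variation $\delta u$. Thus $p(\omega')=p(\omega)$ implies that $\omega'$ is a relabeling of $\omega$, by Theorem 7. Likewise, $\delta p=0$ implies $\delta u=0$, then $\delta\Phi=0$ by coprimality, and finally $\delta\omega=0$.

By compactness, $\|p(\omega')-p(\omega)\|_\infty\ge b\operatorname{dist}(\omega',\omega)$ on $\mathcal K$ for some $b>0$. Since $\|p(\hat\omega)-p(\omega)\|_\infty\le2\|\hat p-p(\omega)\|_\infty$, Hoeffding's inequality gives the claim with $C=b^2/2$. ∎

## 6 Lower bounds

The constant in Corollary 9 can be extremely small, even when the rates are moderate and $T$ is observed directly. We use the Borsuk–Ulam theorem, as in moment-matching lower bounds for mixtures (Hardt and Price, 2015).

**Theorem 10.** *Let $d\ge5$ and $M=\binom{d-2}{2}$. There are two reversible $d$-island models, with all rates in $[1/d,8]$, such that under every relabeling some rate differs between them by a factor of at least two. Given $L$ independent copies of $T$ and equal prior probabilities, every classifier has error probability at least $(1-\Upsilon)/2$, where*

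$$\Upsilon\le L\,(7/8)^{M-1}.$$

*Proof.* Take $m_{0j}=1/n$, $m_{j0}=c_0=8$, $c_1=2$, and $c_j=1$ for $j\ge2$. Let migration between ghosts be symmetric, with $m_{j,j+1}=4/n$. For the remaining $M$ pairs, put $m_{jk}=(3+z_{jk})/(2n)$ with $z\in[-1,1]^M$. These models are reversible.

The total rate out of any pair state is at most $24$. Hence $T$ is a sum of $J$ independent exponential variables of rate $24$, where $J$ is the absorption time of the discrete chain $\mathbf I+\mathbf Q/24$.

Let $V$ equal $1,2,3$ on states of the form $00$, $0j$, $jk$, respectively. Then $\mathbf QV$ is at most $-6,-7,-16$ on these states. So $\mathbf QV\le-3V$, which gives $\mathbb P(J>r)\le(7/8)^r$.

The map $z\mapsto(\mathbb P_z(J=r))_{r=1}^{M-1}$ is continuous on the boundary of the cube. By Borsuk–Ulam, it takes the same value at some pair $\pm z$. The two laws of $J$, and hence those of $T$, are then within $(7/8)^{M-1}$ in total variation. Subadditivity over loci bounds $\Upsilon$.

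Some $|z_{jk}|$ equals one, so the corresponding rate is $1/n$ in one model and $2/n$ in the other. A nontrivial relabeling either reverses the path $1,\dots,n$ or fails to preserve it. In the first case it matches $c_1=2$ with $c_n=1$. In the second it matches a rate $4/n$ with a rate of at most $2/n$. ∎

*Remark.* For twenty islands, $\Upsilon<2\times10^{-9}L$. By continuity, both models can be made generic with arbitrarily small losses in the constants.

## 7 Discussion

The coalescent time of one pair generically determines an entire reversible migration network, including rates between islands from which no gene was sampled. Theorem 10 shows that recovering a large network in this way can require far more loci than a genome contains.

These results have several limits. Rates are constant in time, so the ambiguity between structure and size change remains. Competing models have at most $d$ islands: a generic larger model is excluded by its number of poles, but a specially tuned one is not. A generic statement also says nothing about a prescribed lower-dimensional family, such as symmetric or stepping-stone migration.

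Finally, we have not proved uniqueness without reversibility. The obstacle appears in equation (4) below. Under reversibility its leading term is a multiple of $x_{jk}^2$, whose vanishing removes migration between two ghosts in both directions. In general it is a product of two rates, and the classification of lines is harder. We conjecture that generic uniqueness still holds.

## 8 Appendix

*Proof of Lemma 4.* (a) Near a point of rigidity, (R1) shows that the local image of $\Theta_z$ is the zero set of a submersion $\Gamma_z$ depending holomorphically on $z$. A vector $v$ is a line direction exactly when

$$\Lambda(v,\tau):=\Gamma_z\big(\Theta_z(\omega)+\tau\,d\Theta_z(\omega)v\big)$$

vanishes identically in $\tau$. For bounded $v$ and nearby $(z,\omega)$, this function is holomorphic on a fixed disc in $\tau$. Being a line direction is therefore a closed condition on $(z,\omega,v)$.

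For $i\in I$ we always have $\Lambda(\mathbf e_i,\tau)=0$. Condition (R3) says that the maps $\partial_v\Lambda(\mathbf e_i,\tau)$ have common kernel $\mathbb C\mathbf e_i$. Finitely many values $\tau_1,\dots,\tau_r$ suffice for this.

On the hyperplane $v_i=1$, the map $v\mapsto(\Lambda(v,\tau_1),\dots,\Lambda(v,\tau_r))$ is then an immersion at $\mathbf e_i$. For nearby $(z,\omega)$ it remains an immersion, injective on a fixed neighborhood of $\mathbf e_i$. So (R3) persists, and that neighborhood contains no other line direction. The complement of these neighborhoods in projective space is compact, so no line direction appears there either. Condition (R1) is plainly open.

(b) Choose a maximal minor of $d\Theta$ that is not identically zero. Where it is nonzero, the corresponding components of $\Theta$ are local coordinates. Requiring them to be affine determines the only candidate curve with velocity $v$. Its Taylor coefficients are polynomial in $v$ and regular in $\omega$.

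The line directions therefore form an algebraic set of pairs $(\omega,v)$. By Chevalley's theorem, the points violating either version of (R2) form a constructible set. A constructible set that misses a nonempty Euclidean open set lies in a proper algebraic subset. ∎

We next describe the degenerate model, without yet assuming reversibility. Put $m_{0j}=\varepsilon a_j$. Let $\mathbf B$ be the ghost block of the migration generator, with diagonal entries $-\beta_j$ and off-diagonal entries $y_{jk}=m_{jk}$. Let $\mathbf A$ and $\mathbf c_g$ be the restrictions of $\mathbf Q$ and $\mathbf c_*$ to states with both lineages in ghosts. Listing the states $0j$ first,

$$\mathbf Z=\begin{pmatrix}\mathbf B+O(\varepsilon)&\varepsilon\mathbf K\\ O(1)&\mathbf A\end{pmatrix},\qquad \mathbf q=(2\varepsilon a^\intercal,0),\qquad(\mathbf KV)_j=\sum_ka_kV_{jk}.$$

Block inversion shows that $(\Delta,\,F/(2\varepsilon),\,G/(2\varepsilon^2))$ is polynomial in $\varepsilon$. Its value at $\varepsilon=0$ is $(W,Wf,Wg)$, where

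$$\begin{gathered}W=\det(s-\mathbf B)\det(s-\mathbf A),\\ f=a^\intercal(s-\mathbf B)^{-1}\mathbf 1,\qquad g=a^\intercal(s-\mathbf B)^{-1}\mathbf K(s-\mathbf A)^{-1}\mathbf c_g.\end{gathered}\tag{3}$$

**Lemma 11.** *For generic $(\beta,c)$ and small $y$, the roots of $W$ are simple. They are the eigenvalues $\mu_j=-\beta_j+O(|y|^2)$ of $\mathbf B$, and the eigenvalues $\lambda_j=-2\beta_j-c_j+O(|y|^2)$ and $\lambda_{jk}$ of $\mathbf A$. With $e_{jk}=c_k+\beta_k-\beta_j$,*

$$P_{jk}:=\lambda_{jk}-\mu_j-\mu_k=2\Big(\frac1{e_{jk}}+\frac1{e_{kj}}\Big)y_{jk}y_{kj}+O(|y|^3).\tag{4}$$

*Put $\alpha_j=s+\beta_j$, $\alpha_{jk}=s+\beta_j+\beta_k$, $\kappa_j=s+2\beta_j+c_j$ and $\rho_j=a_j^2c_j/(\beta_j+c_j)$. Then*

$$g=\sum_j\rho_j\Big(\frac1{\alpha_j}-\frac1{\kappa_j}\Big)+\sum_{j\ne k}y_{jk}\frac{a_ja_kc_k}{\kappa_k}\cdot\frac{\alpha_j+\alpha_k+\alpha_{jk}}{\alpha_j\alpha_k\alpha_{jk}}+O(|y|^2).\tag{5}$$

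*In particular, the residue of $g$ at $\lambda_{jk}$ is*

$$r_{jk}=-a_ja_k\Big(\frac1{\beta_j}+\frac1{\beta_k}\Big)\Big(\frac{c_ky_{jk}}{e_{jk}}+\frac{c_jy_{kj}}{e_{kj}}\Big)+O(|y|^2).\tag{6}$$

*Proof.* Both matrices are diagonal at $y=0$. The second-order correction to $\mu_j$ is $\sum_{l\ne j}y_{jl}y_{lj}/(\beta_l-\beta_j)$. In $\mu_j+\mu_k$, the two terms containing $y_{jk}y_{kj}$ cancel.

The correction to $\lambda_{jk}$ has the same terms for $l\notin\{j,k\}$. It also has $2y_{jk}y_{kj}/e_{jk}$ and $2y_{jk}y_{kj}/e_{kj}$, from the round trips through states $kk$ and $jj$. This proves (4).

For (5), expand the resolvents in (3) as sums over paths. The paths of order zero are $0j\to jj$. Those linear in $y_{jk}$ are

$$0j\to0k\to kk,\qquad 0j\to jk\to kk,\qquad 0k\to jk\to kk.$$

Their weights are $y_{jk}a_ja_kc_k/\kappa_k$ divided by $\alpha_j\alpha_k$, $\alpha_j\alpha_{jk}$ and $\alpha_k\alpha_{jk}$, respectively. Integrating (5) around $-\beta_j-\beta_k$ gives (6). ∎

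The remainders are holomorphic in the parameters, so these expansions may be differentiated.

In the reversible coordinates (1), introducing $\varepsilon$ amounts to replacing $h$ by $\sqrt\varepsilon\,h$. We then have

$$y_{jk}y_{kj}=x_{jk}^2,\qquad a_j=\beta_jh_j^2-\sum_{k\ne j}x_{jk}h_jh_k,$$

$$r_{jk}=-(\beta_j+\beta_k)h_jh_k\Big(\frac{h_k^2c_k}{e_{jk}}+\frac{h_j^2c_j}{e_{kj}}\Big)x_{jk}+O(|x|^2).\tag{7}$$

A *base point* has $x=0$ and generic $(h,\beta,c)$. At such a point, $f=\sum_ja_j/\alpha_j$, the $\rho_j$ are distinct and nonzero, and the leading coefficients in (4) and (7) are nonzero.

*Proof of Proposition 5.* Put $c_0=\varepsilon\gamma$. For $\varepsilon\neq0$, linear rescalings turn $\Phi$ into a map $\Phi_\varepsilon$ that extends holomorphically to

$$\Phi_0=\big(\gamma,\ W,\ W(g-\gamma f)\big).$$

The polynomial $W$ depends only on $z=(\beta,x,c)$. For fixed $z$, let $\Theta_z(\gamma,h)=(\gamma,W(g-\gamma f))$, and take $\gamma$ generic.

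At a base point, (5) shows that $\Theta_z$ is an injective linear image of

$$\big(\gamma,\ (a_j^2)_j,\ (\gamma a_j)_j\big),\qquad a_j=\beta_jh_j^2.$$

This map is $\{\gamma\}$-rigid. Condition (R1) is immediate. Along a line, $a_j$ is a rational function of $\tau$ whose square is affine, so it is constant. This gives (R2). If $\delta\gamma$, $a_j\delta a_j$ and $\gamma\delta a_j+a_j\delta\gamma$ are all independent of $\gamma$, then $\delta a_j=0$. This gives (R3).

Now set every $x_{jk}=\eta$, with $\eta\ne0$ small. By Lemma 4(a), $\Theta_z$ is still rigid. The map $z\mapsto W$ also has invertible derivative there. Indeed, as functions of $(\beta,c,\xi)$ with $\xi=x/\eta$, the quantities $(\mu_j,\lambda_j,P_{jk}/\eta^2)$ converge with their derivatives to

$$\big(-\beta_j,\ -2\beta_j-c_j,\ 2(e_{jk}^{-1}+e_{kj}^{-1})\xi_{jk}^2\big).$$

For small $\varepsilon$, the implicit function theorem therefore expresses $z$ on each nearby level set of $\Delta$ as a function of $h$, independent of $\gamma$. The restrictions of $\Phi_\varepsilon$ to these level sets form a holomorphic family of maps of $(\gamma,h)$, each affine in $\gamma$. By Lemma 4(a) they are rigid. This proves injectivity of $d\Phi$ and the assertion about lines on a nonempty open set. Lemma 4(b) makes both generic.

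Finally, for small $\eta\ne0$, equations (5) and (7) show that $g-\gamma f$ has a nonzero residue at every root of $W$. So $\Delta$ and $G-c_0F$ are coprime for small $\varepsilon\neq0$, and hence generically. ∎

*Proof of Proposition 6.* By Lemma 4, it suffices to show that $(W,Wf,Wg)$ is $\{c_1,\dots,c_n\}$-rigid at a base point.

**(R1).** If all three variations vanish, the roots of $W$ give $\delta\beta=\delta c=0$. Then (7) gives $\delta x=0$, and $\delta f=0$ gives $\delta h=0$.

**(R2).** Consider a curve along which all three polynomials are affine, and write $W=W_0+\tau W_1$. A root with zero initial velocity is a common root of $W_0$ and $W_1$, so it stays fixed. Call the other roots *moving*.

The moving roots satisfy $(W_0+\tau W_1)/\gcd(W_0,W_1)=0$. This polynomial is irreducible in $\mathbb C[s,\tau]$, since it is linear in $\tau$ with coprime coefficients. Hence:

> (∗) A polynomial in $(s,\tau)$ that vanishes along one moving root vanishes along all of them.

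The polynomial $Wf$ vanishes at every eigenvalue of $\mathbf A$ and at no $\mu_j$. By (∗), either all the $\mu_j$ are fixed or all eigenvalues of $\mathbf A$ are fixed. Also, (4) gives

$$\lambda_{jk}'(0)=\mu_j'(0)+\mu_k'(0).\tag{8}$$

In the first case, every $\lambda_{jk}$ is fixed. In the second, $\mu_j'(0)+\mu_k'(0)=0$ for all $j\neq k$, which for $n\ge3$ fixes every $\mu_j$. For $n=2$ in the second case, $\det(s-\mathbf B)$ is affine in $\tau$, so $\mu_1+\mu_2$ is affine with zero derivative.

In all cases, each $P_{jk}$ vanishes identically. By (4), $\max|P_{jk}|$ is bounded below by a positive multiple of $|x|^2$ near the base point. So $x\equiv0$, and along the whole curve

$$f=\sum_j\frac{a_j}{s-\mu_j},\qquad g=\sum_j\rho_j\Big(\frac1{s-\mu_j}-\frac1{s-\lambda_j}\Big).$$

At least one of $\mu_j,\lambda_j$ is fixed. Evaluating $Wg/\partial_sW$ there shows that $\rho_j$ is rational in $\tau$.

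Suppose two roots move. They must be of the same kind, with indices $j\ne k$. Apply (∗) to $Wg\mp\rho_j(\tau)\,\partial_sW$, with denominators cleared. This gives $\rho_j=\rho_k$, which is false at the base point.

So at most one root moves. By (8), and because $n\ge2$, it is not a $\mu_j$. Thus $\beta$ is constant, as are all the $c_k$ with at most one exception.

If $\lambda_j$ moves, then $W$ and $Wf$ are affine in $\tau$ and divisible by $s-\lambda_j(\tau)$, which has degree one in $\tau$. Both quotients are independent of $\tau$, so $f$ is constant. If no root moves, then $a_j$ and $a_j^2$ are both affine, so $a_j$ is constant. Either way $h$ is constant, which proves (R2).

**(R3).** Fix $j$ and let $t=c_j$ vary. Suppose a variation of the parameters, depending on $t$, makes $\delta W$, $\delta(Wf)$ and $\delta(Wg)$ independent of $t$. Below, "const" denotes a quantity independent of $t$. Note that $W$ depends on $t$ only through the factor $s+2\beta_j+t$.

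The function $W\delta f=\delta(Wf)-f\,\delta W$ is independent of $t$ and vanishes at $s=-2\beta_j-t$. Hence $\delta f=0$.

Let $\mathbf S$ be the symmetric matrix with diagonal $-\beta$ and off-diagonal entries $x_{kl}$. By (1),

$$f=-h^\intercal\mathbf S(s-\mathbf S)^{-1}h=-\sum_k\frac{\mu_k(\phi_k^\intercal h)^2}{s-\mu_k},$$

where the normalized eigenvectors are $\phi_k=\mathbf e_k+\sum_{l\ne k}x_{kl}\mathbf e_l/(\beta_l-\beta_k)+O(|x|^2)$. So $\delta f=0$ gives $\delta\beta=0$ and

$$\delta h_k=-\sum_{l\ne k}\frac{h_l\,\delta x_{kl}}{\beta_l-\beta_k},\qquad \delta a_k=-\sum_{l\ne k}h_kh_l\frac{\beta_l+\beta_k}{\beta_l-\beta_k}\,\delta x_{kl}.\tag{9}$$

It follows that $\delta W=W\sum_k\delta c_k/\kappa_k$. Fix $k\ne j$. Evaluating at $s=\lambda_k$ gives

$$\delta c_k=\frac{\text{const}}{t+2\beta_j+\lambda_k}.\tag{10}$$

Let $\nu$ be $\mu_k$ or one of the $\lambda_{kl}$. Then $\delta W(\nu)=0$, and

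$$\delta(Wg)(\nu)=\partial_s\delta W(\nu)\operatorname{Res}_\nu g+\partial_sW(\nu)\operatorname{Res}_\nu\delta g.$$

Here $\operatorname{Res}_\nu g$ equals $\rho_k$ or $0$, and does not depend on $t$. Therefore

$$(t+2\beta_j+\nu)\operatorname{Res}_\nu\delta g=\text{const}.\tag{11}$$

Taking $\nu=\lambda_{kl}$ and using (7), we get

$$\delta x_{kl}=\frac{\text{const}}{t+2\beta_j+\lambda_{kl}}\quad(l\ne j),\qquad \delta x_{kj}=\frac{\text{const}}{t-t^*},\tag{12}$$

where $t^*=(\beta_k-\beta_j)h_k^2c_k/(h_k^2c_k+h_j^2e_{jk})$.

Taking $\nu=\mu_k$ in (11) and using (5) and (9), we get

$$\frac{a_k^2\beta_k}{(\beta_k+c_k)^2}\,\delta c_k+\sum_{l\ne k}w_{kl}\,\delta x_{kl}=\frac{\text{const}}{t+2\beta_j-\beta_k},\tag{13}$$

with

$$w_{kl}=\frac{\beta_kh_kh_l}{\beta_l-\beta_k}\left[\frac{(2\beta_l-\beta_k)h_l^2c_l}{c_l+2\beta_l-\beta_k}-\frac{3\beta_kh_k^2c_k}{\beta_k+c_k}\right].$$

Equation (13) is an identity of rational functions of $t$. Among its coefficients only $w_{kj}$ depends on $t$, and its only pole is that of the right-hand side.

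At a generic base point, the poles in (10) and (12) are distinct from one another and from the pole on the right of (13). This follows because the roots of $W$ are distinct and $t^*\to-2\beta_j-\lambda_{kj}$ as $h_j\to0$. Each $w_{kl}$ is also generically nonzero at the pole of $\delta x_{kl}$, as one sees by letting $h_l\to0$ in the bracket.

Comparing residues in (13), all constants in (10) and (12) vanish. Every pair of ghosts contains some $k\ne j$, so $\delta x=0$. Then $\delta h=0$ by (9), and only $\delta c_j$ can be nonzero. ∎

*Proof of Theorem 8.* Coprimality holds at some reversible model, hence generically among all models. By Lemma 1, it suffices to show that the polynomial map $\Phi$ on $\mathbb C^{d^2}$ has finite generic fibers. By the theorem on the dimension of fibers, this follows if $d\Phi$ is injective at one point. By continuity in $\varepsilon$, we may check this for $\Phi_0$, in the coordinates $(\gamma,a,\beta,c,y)$.

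Put $y=\eta\xi$. The following $d^2$ quantities are locally holomorphic functions of $\Phi_0$:

$$\gamma,\qquad\mu_j,\qquad\lambda_j,\qquad\operatorname{Res}_{\lambda_j}g,\qquad r_{jk}/\eta,\qquad P_{jk}/\eta^2.$$

As $\eta\to0$, they converge with their derivatives, by Lemma 11. The first four groups tend to $\gamma$, $-\beta_j$, $-2\beta_j-c_j$ and $-\rho_j$. These limits do not involve $\xi$, and they have nonzero Jacobian in $(\gamma,a,\beta,c)$.

For each pair $j<k$, the last two quantities tend to

$$A\xi_{jk}+B\xi_{kj}\qquad\text{and}\qquad C\xi_{jk}\xi_{kj},$$

with $A,B,C$ generically nonzero. Their Jacobian in $(\xi_{jk},\xi_{kj})$ is $C(A\xi_{jk}-B\xi_{kj})$, which is nonzero for generic $\xi$. The full limiting Jacobian is block triangular and invertible. Thus $d\Phi_0$ is injective for small $\eta\ne0$. ∎
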